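\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}{Question}[section]

\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Nonlinear reinforcement learning in signaling games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the signaling game with $M_1$ states, $M_2$ signals and $M_1$ acts,
in which an action with accumulated payoff $n$ is chosen with probability
proportional to $W(n)$. For $W(n)=n$, Hu, Skyrms and Tarr\`es (2011) showed
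that every spanning union of disjoint stars, optimal or not, is the limit
graph with positive probability. We find all the nondecreasing $W$ for which
this conclusion holds when $M_1,M_2\ge3$. The answer is a series test, with
thresholds at $\sqrt n$ and $n\log n$. For $W(n)=n^\beta$ with $\beta>1/2$, we
prove that the occupation measure converges a.s., and we determine all the
possible limit graphs when $\beta$ exceeds an explicit constant
$\beta_*\approx0.545$. They are the spanning unions of stars if $\beta\le1$,
and the maximum matchings if $\beta>1$, so that every superlinear power leads
a.s.\ to optimal signaling. Finally, we show that $\beta_*$ is sharp.
\end{abstract}

\section{Introduction}

\subsection{Signaling game}
In the game of Lewis (1969), Nature draws a state and shows it to Sender, who
selects a signal. Receiver sees only the signal, and his act is a guess of the
state. Both are rewarded if the guess is right. Signals have no meaning at the
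outset, so any meaning has to be learnt through repeated play.

What has been learnt is recorded by a bipartite graph between states and
signals. A state linked to several signals has \emph{synonyms}, and a signal
linked to several states is an \emph{informational bottleneck}. A language
with both features wastes signals in one place and lacks them in another.

\subsection{Reinforcement learning}
Under the Roth--Erev rule, the weight of an action is its accumulated payoff.
Argiento, Pemantle, Skyrms and Volkov (2009) prove that this rule a.s.\ leads
to perfect signaling with two equiprobable states and two signals. Hu, Skyrms
and Tarr\`es (2011) treat games of arbitrary size. They prove that the
expected payoff converges and that the occupation measure approaches the set
of equilibria of an ODE. Their main result \cite[Theorem 2.3]{HST} is that
every spanning union of disjoint stars is the limit graph with positive
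probability. In particular, learning may fail once there are three states and
three signals. Kious and Tarr\`es (2016) extend these results to weighted
networks, and conjecture a.s.\ convergence to a stable equilibrium. Barrett and
Zollman (2009) observe in simulations that forgetting makes optimal languages
more likely.

Here we keep the memory of the players and change only their response to it:
the weight of an action is a function $W$ of its accumulated payoff. Such
weights are classical for a single urn, see Davis (1990). Van der Hofstad,
Holmes, Kuznetsov and Ruszel (2016) study power weights on the edges of a
graph, when the choice of one endpoint is enough to reinforce an edge. In a
signaling game both endpoints have to agree.

\subsection{Questions}
\begin{question}\label{q1}
For which $W$ does the conclusion of Hu, Skyrms and Tarr\`es hold?
\end{question}
\begin{question}\label{q2}
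Are unions of stars the only possible limit graphs?
\end{question}
Skyrms asked for a mechanism, as simple as possible, that guarantees the
emergence of a signaling system, see \cite[Question 1.3]{HST}. In our setting
this becomes
\begin{question}\label{q3}
Is there a $W$ that leads a.s.\ to optimal signaling in games of every size?
\end{question}

\subsection{The model}
Let $\Sc_1$ be the set of $M_1$ states, let $\Sc_2$ be the set of $M_2$
signals, and let $\Sc:=\Sc_1\cup\Sc_2$. We view the \emph{pairs}
$e=ij\in E:=\Sc_1\times\Sc_2$ as the edges of the complete bipartite graph on
$\Sc$. Fix a nondecreasing function $W:\{1,2,\ldots\}\to(0,\infty)$. Each pair
carries a count $V_e$, initially equal to $1$, and we let
\[
A_v:=\sum_{e\ni v}W(V_e),\qquad v\in\Sc .
\]
A round is played as follows.
\begin{itemize}
\item[1] \textbf{Nature.} State $i$ is drawn with probability $\pi_i>0$,
independently of the past.
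\item[2] \textbf{Choices.} Sender sends signal $j$ with probability
$W(V_{ij})/A_i$. Receiver then guesses state $i'$ with probability
$W(V_{i'j})/A_j$.
\item[3] \textbf{Updating.} If $i'=i$, then $V_{ij}$ increases by $1$.
Otherwise the round is a failure and nothing changes.
\end{itemize}
The model of \cite{HST} is the case $W(n)=n$ with \emph{equiprobable} states,
$\pi_i=1/M_1$. The \emph{occupation measure} $x_n$ is the vector
$(V_e/\sum_gV_g)_{e\in E}$ after $n$ rounds.

\section{Main results}

\subsection{Limit graphs and a series test}
\begin{definition}
The limit graph $\Gc_\infty$ is the graph on $\Sc$ whose edges are the pairs
with $V_e\to\infty$. A graph $\Gc$ is attainable if $\Pb(\Gc_\infty=\Gc)>0$.
For $x\in\R_+^E$, we let $\Gc_x$ be the graph on $\Sc$ whose edges are the
pairs with $x_e>0$.
\end{definition}

\begin{definition}
A bipartite graph $\Gc$ on $\Sc_1\cup\Sc_2$ has property $(P)$ if each of its
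connected components is a star with at least one edge. It is then called
suboptimal if its number $d(\Gc)$ of components is less than $M_1\wedge M_2$.
\end{definition}

Property $(P)$ is that of \cite{HST}. If states are equiprobable and
$\Gc_\infty$ satisfies $(P)$, the probability of success tends to
$d(\Gc_\infty)/M_1$, whereas the best strategies achieve
$(M_1\wedge M_2)/M_1$. A graph with property $(P)$ is suboptimal exactly when
it has both synonyms and a bottleneck. Such graphs exist if and only if
$M_1\wedge M_2\ge3$.

For $n\ge1$ and $\delta>0$, let
\[
\varphi(n):=\sum_{l=1}^{n-1}\frac1{W(l)},\qquad
n_\delta:=\min\{m\ge1:\varphi(m)\ge\varphi(n)-\delta\},\qquad
\Theta(\delta):=\sum_{n\ge1}\frac1{W(n_\delta)^2}.
\]
One may think of $n_\delta$ as the count of a lagging synonym when the leading
one has count $n$. A test of the same type, with a shift on the scale
$\varphi$, was introduced by Basdevant, Schapira and Singh (2014) for
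vertex-reinforced random walks.

Finally, let $k_*=1.198\ldots$ be the positive solution of $k^2=1+2^{-k}$, and
let
\[
\beta_*:=\frac{k_*}{1+k_*}=0.545\ldots
\]

\subsection{Main results}
Our first theorem answers Question \ref{q1}. It assumes nothing on $W$ beyond
monotonicity.

\begin{theorem}\label{th:test}
Assume that states are equiprobable, and let $\Gc$ satisfy $(P)$.
\begin{description}
\item[(a)] If $\Theta(\delta)<\infty$ for some $\delta>0$, then $\Gc$ is
attainable.
\item[(b)] If $\Theta(\delta)=\infty$ for all $\delta>0$ and $\Gc$ is
suboptimal, then $\Gc$ is not attainable.
\end{description}
Hence, if $M_1\wedge M_2\ge3$, all the graphs with property $(P)$ are
attainable if and only if $\Theta(\delta)<\infty$ for some $\delta>0$. This
condition holds if $cn^b\le W(n)\le Cn\log n$ for some $b>1/2$, $c,C>0$ and
all large $n$. It fails if $\sum W(n)^{-2}=\infty$, or if
$W(n)/(n\log n)\to\infty$.
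\end{theorem}

For power weights we obtain almost sure statements, which answer Questions
\ref{q2} and \ref{q3}.

\begin{theorem}\label{th:power}
Assume that states are equiprobable and that $W(n)=n^\beta$. If
$0\le\beta\le1/2$, then $\Gc_\infty$ is a.s.\ the complete bipartite graph. If
$\beta>1/2$, then a.s.\ $x_n$ converges to a limit $x$ with
$\Gc_x=\Gc_\infty$, and the following hold.
\begin{description}
\item[(a)] If $\beta>1$, the attainable graphs are exactly the matchings with
$M_1\wedge M_2$ edges.
\item[(b)] If $\beta_*<\beta\le1$, the attainable graphs are exactly those with
property $(P)$. If moreover $\beta<1$, each edge of a star of $\Gc_\infty$ with
$\ell$ edges has mass $x_e=1/(\ell\, d(\Gc_\infty))$.
\item[(c)] If $1/2<\beta\le\beta_*$, every attainable graph is a forest without
isolated vertices. If $1/2<\beta<\beta_*$, every such forest whose components
are stars or paths with four edges is attainable.
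\end{description}
\end{theorem}

\begin{theorem}\label{th:opt}
Let $W(n)=n^\beta$ with $\beta>1$, and let $(\pi_i)$ be arbitrary. Then
$\Gc_\infty$ is a.s.\ a matching with $M_1\wedge M_2$ edges. If $M_1\le M_2$,
then a.s.\ only finitely many rounds are failures.
\end{theorem}

\noindent\textbf{Remark.} The case $\beta=1$ of Theorem \ref{th:power} contains
\cite[Theorem 2.3]{HST}, together with its converse. Among powers, the
Roth--Erev rule is thus the last one for which learning can fail. Part (c)
shows that $\beta_*$ cannot be lowered in (b), already for $(M_1,M_2)=(3,2)$ or
$(4,4)$.

\smallskip
\noindent\textbf{Remark.} We do not list all the attainable forests for
$1/2<\beta\le\beta_*$. Also, Theorem \ref{th:test} concerns only graphs with
property $(P)$; we do not claim that $\Gc_\infty$ has this property for
general $W$.

\subsection{Contents}
In Section \ref{sec:sa} we embed the game in continuous time and express each
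count in terms of the future weights of its two endpoints. In Section
\ref{sec:lya} we give a Lyapunov function for power weights and prove
convergence of the occupation measure. In Section \ref{sec:eq} we exclude
unstable limits, including those where some vertices fall out of use, and
classify the remaining ones; this proves Theorem \ref{th:opt}. In Section
\ref{sec:pos} we prove Theorem \ref{th:test} and complete the proof of Theorem
\ref{th:power}.

\subsection{Notation}
We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum, and
$f\sim g$ if $f/g\to1$. The letters $c$ and $C$ denote positive constants which
may change from line to line. In estimates along a fixed trajectory these
constants, and those implicit in $O(\cdot)$, may depend on the trajectory.

\section{Stochastic approximation}\label{sec:sa}

\subsection{Continuous time and mean-field ODE}
From now on, rounds are played at the times of an independent Poisson process
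of rate $M_1$. Then $V(t)$ is a Markov process in which $V_e$, for $e=ij$,
increases by $1$ at rate
\[
r_e:=\mu_e\frac{W(V_e)^2}{A_iA_j},\qquad \mu_e:=M_1\pi_i .
\]
Since $r_e\le M_1$, the strong law for martingales gives, a.s.,
\begin{equation}\label{lln}
V_e(t)=\int_0^tr_e(\tau)\,d\tau+O(t^{2/3}).
\end{equation}
In particular $V_e(t)\le2M_1t$ for large $t$. If states are equiprobable, then
$\mu_e=1$ and $\sum_{e\ni v}r_e\le1$, so that
\begin{equation}\label{vertexbound}
\sum_{e\ni v}V_e(t)\le t+O(t^{2/3}),\qquad v\in\Sc .
\end{equation}

When $W(n)=n^\beta$ with $\beta>1/2$, we let $\gamma:=2-1/\beta>0$ and
\begin{equation}\label{defs}
X_e:=\frac{V_e}t,\qquad u_e:=X_e^\beta,\qquad a_v:=\sum_{e\ni v}u_e,\qquad
y_e:=\frac{r_e}{X_e}=\mu_e\frac{tV_e^{2\beta-1}}{A_iA_j}
=\mu_e\frac{u_e^\gamma}{a_ia_j}.
\end{equation}
In the logarithmic time $s:=\log t$, the count $V_e$ jumps at rate $y_eV_e$,
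and the mean-field ODE is
\begin{equation}\label{ode}
\frac{dX_e}{ds}=F_e(X):=X_e(y_e-1).
\end{equation}

\subsection{Clocks}
For $e=ij$, let
\[
\rho_e(t):=\int_t^\infty\frac{\mu_e\,d\tau}{A_i(\tau)A_j(\tau)} .
\]
The next lemma rests on the embedding of Rubin, see Davis (1990).

\begin{lemma}\label{clock}
The following hold a.s.
\begin{description}
\item[(a)] If $\sum W(n)^{-2}=\infty$, then every pair is an edge of
$\Gc_\infty$.
\item[(b)] If $\sum W(n)^{-2}<\infty$, then $\rho_e(0)<\infty$ for all
$e\in E$.
\item[(c)] If $W(n)=n^\beta$ with $\beta>1/2$, then
$\rho_e(t)\sim V_e(t)^{1-2\beta}/(2\beta-1)$ for every edge $e$ of
$\Gc_\infty$.
\end{description}
\end{lemma}

\begin{proof}
Let $(B_e)_{e\in E}$ be independent pure birth processes started at $1$, where
$B_e$ spends time $\varepsilon_{e,n}/W(n)^2$ at $n$ and the $\varepsilon_{e,n}$
are independent standard exponential variables. The equations
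\[
V_e(t)=B_e\Big(\int_0^t\frac{\mu_e\,d\tau}{A_iA_j}\Big),\qquad e=ij\in E,
\]
can be solved jump by jump. They define a process with rates $r_e$, which does
not explode since the rates are bounded.

In case (a), $A_v(t)\le CW(\lceil2M_1t\rceil)$ for large $t$, so the argument
of $B_e$ tends to infinity. In case (b), this argument stays below the
explosion time of $B_e$, which is finite. If moreover $V_e\to\infty$, it tends
to the explosion time, so that
\[
\sum_{n>V_e(t)}\frac{\varepsilon_{e,n}}{W(n)^2}\le\rho_e(t)\le
\sum_{n\ge V_e(t)}\frac{\varepsilon_{e,n}}{W(n)^2}.
\]
The law of large numbers and summation by parts now give (c).
\end{proof}

Part (a) proves Theorem \ref{th:power} for $\beta\le1/2$. In Sections
\ref{sec:lya} and \ref{sec:eq} we assume that $W(n)=n^\beta$ with $\beta>1/2$.

\section{Lyapunov function}\label{sec:lya}

\subsection{Deterministic estimates}
The Lyapunov function of \cite{HST} is the expected payoff, and the proof of
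its monotonicity uses the linearity of $W$. We work instead with
\[
L(u):=\sum_{e\in E}\big(\gamma(u_e\log u_e-u_e)+u_e\log\mu_e\big)
-\sum_{v\in\Sc}(a_v\log a_v-a_v).
\]
This function is bounded on bounded sets, and
$\partial L/\partial u_e=\log y_e$. Hence its derivative along \eqref{ode} is
$\beta D$, where
\[
D:=\sum_{e\in E}u_e(y_e-1)\log y_e\ge0 .
\]

\begin{lemma}\label{detest}
Let $\zeta_e:=u_e^{1/3}$. For $X$ in a bounded subset of $(0,\infty)^E$ and
$e\in E$,
\[
\Big|\frac{\partial L}{\partial\zeta_e}\Big|\le C\sqrt D,\qquad
X_e^{\beta+1}|F_e(X)|\le C\sqrt D .
\]
\end{lemma}

\begin{proof}
We have $(\partial L/\partial\zeta_e)^2=9u_e^{4/3}\log^2y_e$. If $y_e\ge1/2$,
then $|\log y_e|\le2|y_e-1|$. If $y_e<1/2$, then $y_e\ge cu_e^\gamma$ gives
$u_e^{1/3}|\log y_e|\le C\le 2C|y_e-1|$. In both cases the first bound follows.
Next, $r_e=X_ey_e$ is bounded and $F_e=r_e-X_e$, so that
\[
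D\ge X_e^{\beta-1}(r_e-X_e)\log\frac{r_e}{X_e}
\ge X_e^{\beta-1}\frac{(r_e-X_e)^2}{r_e\vee X_e}
\ge cX_e^{2\beta+2}F_e^2 .\qedhere
\]
\end{proof}

We use the following gradient inequality of Kurdyka \cite[Theorem 1]{Kur}.

\begin{proposition}[Kurdyka (1998)]\label{KL}
Let $f$ be a positive differentiable function on a bounded open subset of
$\R^d$, definable in an o-minimal structure. Then there exist $\epsilon>0$ and a
positive, strictly increasing, definable $C^1$ function $\Psi$ on
$(0,\epsilon)$ such that $\Psi'(f)\,|\nabla f|\ge1$ wherever $f<\epsilon$.
\end{proposition}

Functions built from polynomials and logarithms are definable in the real
exponential field, which is o-minimal by Wilkie (1996). We may also assume that
$\Psi'$ is nonincreasing. Indeed $\Psi'$ is definable, hence monotone near $0$,
and if it is nondecreasing there we can replace $\Psi$ by a linear function.
For earlier uses of gradient inequalities in stochastic approximation, see
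Tadi\'c (2015) and Bena\"im (2016).

\subsection{Convergence of the occupation measure}
\begin{proposition}\label{conv}
Almost surely $X(t)$ converges to some $X^*\ne0$, and $y_e(t)\to1$ whenever
$X_e^*>0$. In particular $x_n\to X^*/\sum_eX_e^*$.
\end{proposition}

\begin{proof}
Write $L(s)$ and $D(s)$ for the values along the process at time $t=e^s$.

\emph{Step 1.} We show that a.s., for $s'\ge s\ge1$,
\begin{equation}\label{energy}
L(s')-L(s)=\beta\int_s^{s'}D+O(e^{-s/3}).
\end{equation}
Between jumps, $dL/ds=-\beta\sum_eu_e\log y_e$. Suppose that
$\max_gV_g\le2M_1t$. Then $\log y_e=O(s)$. A jump of $V_e$ increases $u_e$ by
$\beta u_e/V_e+O(u_e/V_e^2)$, and $\log y_e$ varies by $O(1/V_e)$ along this
increase. So the jump of $L$ is
\[
h_e+O(su_e/V_e^2),\qquad h_e:=\beta u_eV_e^{-1}\log y_e ,
\]
with deterministic constants. Each value of $V_e$ is left at most once. Hence,
over all such jumps with $s\in[n,n+1]$, the errors and the squares $h_e^2$ add
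up respectively to at most
\[
Cne^{-\beta n}\sum_{l\le Ce^n}l^{\beta-2}\le Cn^2e^{-(\beta\wedge1)n}
\quad\text{and}\quad
Cn^2e^{-2\beta n}\sum_{l\le Ce^n}l^{2\beta-2}\le Cn^2e^{-n}.
\]
Multiply $h_e$ by the indicator of $\{\max_gV_g(t-)\le2M_1t\}$, which
eventually equals $1$, sum over the jumps and compensate. By Doob's inequality
and the Borel--Cantelli lemma, the resulting martingale a.s.\ oscillates by
$O(e^{-n/3})$ on $[n,n+1]$. The compensator eventually has density
$\sum_eh_ey_eV_e=\beta\sum_eu_ey_e\log y_e$. This proves \eqref{energy}.

\emph{Step 2.} We show that $\int^\infty\sqrt D\,ds<\infty$. Fix a trajectory.
Since $L(s)$ is bounded, \eqref{energy} implies that $R(s):=\int_s^\infty D$ is
finite, that $L(s)$ has a limit $L^*$, and that
\[
L^*-L(s)=\beta R(s)+O(e^{-s/3}).
\]
Let $\mathcal B:=\{s:R(s)\ge e^{-s/4}\}$. For large $s\in\mathcal B$ we have
$L^*-L(s)\ge\beta R(s)/2>0$. Apply Proposition \ref{KL} to $f=L^*-L$, as a
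function of $\zeta$, on the part of a large box $(0,C)^E$ where $f>0$. With
Lemma \ref{detest} we get $1\le C\Psi'(\beta R/2)\sqrt D$ for large
$s\in\mathcal B$. So, for almost every such $s$,
\[
\sqrt D\le C\Psi'(\beta R/2)D=-\frac{2C}\beta\frac d{ds}\Psi(\beta R/2).
\]
As $\Psi(\beta R/2)$ is positive and nonincreasing, $\sqrt D$ is integrable on
$\mathcal B$. If $[n,n+1]\setminus\mathcal B$ is nonempty, let $s_n$ be its
infimum. Then $\int_{s_n}^{n+1}\sqrt D\le\sqrt{R(s_n)}\le e^{-n/8}$, which is
summable.

\emph{Step 3.} The process $X_e$ is eventually bounded by $2M_1$, and makes
jumps of size $1/t$ at a bounded rate in $t$. Therefore
\[
X_e^{\beta+2}-(\beta+2)\int_1^sX_e^{\beta+1}F_e(X)\,ds'
\]
converges a.s.: after the same truncation, it is an $L^2$-bounded martingale
plus summable second order terms. The integral converges by Lemma \ref{detest}
and Step 2, so $X_e$ converges.

A pair with the largest count has rate at least $\min_e\mu_e/(M_1M_2)$, so
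$X^*\ne0$ by \eqref{lln}. If $X^*_e>0$, then $r_e$ converges by \eqref{defs},
and its limit is $X_e^*$ by \eqref{lln}.
\end{proof}

\section{Equilibria}\label{sec:eq}

\subsection{Jacobian matrix}
The field $F$ need not be differentiable where some $a_v$ vanishes, and the
noise degenerates there. This is the obstacle to applying the nonconvergence
theorems of Pemantle (1990) or Raimond and Tarr\`es (2023). We linearize instead
in the variables $\log V_e$, and allow the counts to grow like different powers
of $t$. For $v\in e$, let $p_{v,e}:=V_e^\beta/A_v$.

\begin{definition}
A profile $\omega$ consists of a nonempty set $E_+\subseteq E$ and of numbers
$\bar y_e>0$ and $\bar p_{v,e}\in[0,1]$, for $e\in E_+$ and $v\in e$. A
trajectory has profile $\omega$ if
\[
y_e(t)\to\bar y_e,\qquad \frac{\log V_e(t)}{\log t}\to\bar y_e,\qquad
p_{v,e}(t)\to\bar p_{v,e}\qquad(e\in E_+,\ v\in e),
\]
and $\log V_e(t)/\log t\to0$ for $e\notin E_+$.
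\end{definition}

Given a profile, define two operators on $\R^{E_+}$ by
\begin{equation}\label{jac}
(Kz)_e:=\sum_{v\in e}\ \sum_{g\in E_+,\,g\ni v}\bar p_{v,g}z_g,\qquad
(Jz)_e:=\beta\bar y_e\big(\gamma z_e-(Kz)_e\big).
\end{equation}
Write $\R^{E_+}=\mathcal E^+\oplus\mathcal E^-$, where $\mathcal E^+$ (resp.\
$\mathcal E^-$) is the invariant subspace of $J$ associated with the eigenvalues
of positive (resp.\ nonpositive) real part. We write $z=z^++z^-$ accordingly,
and we let $\alpha:=\min_{e\in E_+}\bar y_e$.

\begin{definition}
A profile is unstable if there is $e_0\in E_+$ with $\bar y_{e_0}=\alpha$ whose
basis vector $\one_{e_0}$ is not in $\mathcal E^-$.
\end{definition}

\begin{lemma}\label{block}
Suppose that $J$ is block triangular, and that some diagonal block, on which
$\bar y_e\equiv\alpha$, has a positive eigenvalue. Then the profile is unstable.
\end{lemma}

\begin{proof}
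The projection $z\mapsto z^+$ is a polynomial in $J$. Its diagonal blocks are
therefore the corresponding projections for the diagonal blocks of $J$. For the
given block this projection is nonzero, so one of its columns is nonzero.
\end{proof}

\subsection{Nonconvergence to unstable profiles}
The idea of excluding a behavior by comparison with a slightly biased copy of
the process goes back to Tarr\`es (2004).

\begin{proposition}\label{nonconv}
Almost surely, the trajectory does not have an unstable profile.
\end{proposition}

\begin{proof}
Fix an unstable profile $\omega$, and let
\[
q:=\bar y_{e_0}\int_0^1e^{\tau J}\one_{e_0}\,d\tau .
\]
The operator $\int_0^1e^{\tau J}d\tau$ is invertible on $\mathcal E^+$, so
$q^+\ne0$. Choose $\Lambda>\Lambda'>1$ and norms on $\mathcal E^\pm$ such that
\[
|e^Jz^+|\ge\Lambda|z^+|,\qquad |e^Jz^-|\le\Lambda'|z^-| .
\]
Scale them so that $|q^+|=2$ and $|q^-|\le1$, and let $|z|:=|z^+|\vee|z^-|$.
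Since $\beta>1/2$, we can fix $b$ with $\alpha/2<b<\alpha(\beta\wedge1)$. Let
$\delta>0$ be small and let $\eta:=\delta^2$, so that in particular
\begin{equation}\label{param}
\alpha+\eta<2b,\qquad b<\alpha-\eta,\qquad b<\beta(\alpha-2\eta).
\end{equation}
In this proof, constants are deterministic and depend neither on $\delta$ nor
on the time $t_0$ below.

\emph{Step 1: reduction.} Say that the process is \emph{good} at time $t$ if
each quantity in the definition of a profile is within $\eta$ of the limit
prescribed by $\omega$. Let $\Omega_T$ be the event that it is good at all times
$t\ge T$. A trajectory whose profile has the same $E_+$ and is close enough to
$\omega$ belongs to $\Omega_T$ for some integer $T$. Countably many such
neighbourhoods cover the set of unstable profiles. So it suffices to show that
$\Pb(\Omega_T)=0$ for all $T$, when $\delta$ is small enough depending on
$\omega$.

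Suppose that $\Pb(\Omega_T)>0$. By L\'evy's zero-one law and the Markov
property, for every large $t_0=e^{s_0}$ there is a configuration such that the
process $V$, started from it at time $t_0$, stays good forever with probability
at least $0.9$.

\emph{Step 2: a biased copy.} Let $\kappa:=t_0^{-b}$, with $t_0$ so large that
$\kappa\le\delta$. Let $\tilde V$ start from the same configuration, with the
same dynamics except that the rate of $e_0$ is multiplied by $1+\kappa$ for
$s\in[s_0,s_0+1]$. Stop each process when it ceases to be good. The relative
entropy of the law of the stopped $\tilde V$ with respect to that of the stopped
$V$ is at most
\[
\big((1+\kappa)\log(1+\kappa)-\kappa\big)\,Ct_0^{\alpha+\eta}
\le Ct_0^{\alpha+\eta-2b},
\]
which tends to $0$. By Pinsker's inequality, $\tilde V$ stays good forever with
probability at least $0.8$ when $t_0$ is large.

Couple the two processes so that, for each pair, they jump together at the
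smaller of their two rates. With probability at least $0.7$, both stay good
forever.

\emph{Step 3: the difference.} Let $z_e:=\log(\tilde V_e/V_e)$ for $e\in E_+$,
and let $\tilde y$ be given by the last formula in \eqref{defs} evaluated at
$\tilde V$. Suppose that both processes are good and that $|z|\le1$. By
\eqref{param}, for large $t_0$ we have $1/V_e\vee1/\tilde V_e\le\delta\kappa$
on $E_+$. Moreover, at an endpoint $v$ of a pair of $E_+$, the pairs outside
$E_+$ carry a fraction at most $Ct^{\beta(2\eta-\alpha)}\le\delta\kappa$ of
$A_v$ and of $\tilde A_v$. Thus
\[
\frac{\tilde A_v}{A_v}=\sum_{g\in E_+,\,g\ni v}p_{v,g}e^{\beta z_g}
+O(\delta\kappa),\qquad
\sum_{g\in E_+,\,g\ni v}p_{v,g}=1+O(\delta\kappa),
\]
and \eqref{defs} gives, on $E_+$,
\begin{equation}\label{lin}
\tilde y-y=Jz+O(\eta|z|+|z|^2+\delta\kappa).
\end{equation}
In logarithmic time the drift of $\log V_e$ is $y_e+O(1/V_e)$. Therefore
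\begin{equation}\label{dz}
dz=\big(Jz+\kappa\bar y_{e_0}\one_{e_0}1_{\{s\le s_0+1\}}\big)ds
+O\big(\delta(|z|+\kappa)+|z|^2\big)ds+dN,
\end{equation}
where $N$ is a martingale. Joint jumps of $e$ occur at rate $O(V_e)$ and change
$z_e$ by $O(|z|/V_e)$. Jumps of only one copy occur at rate
$O(V_e(|z|+\kappa))$ and change $z_e$ by $O(1/V_e)$. Hence
\begin{equation}\label{qv}
d\langle N_e\rangle\le C(|z|+\kappa)e^{-(\alpha-\eta)s}ds .
\end{equation}

Let $z_n$ be the value of $z$ at $s_0+n$, and let $m_n:=|z_n|+\kappa$. Suppose
that both processes have been good up to $s_0+n$, and that $|z_n|\le\delta$. On
$[s_0+n,s_0+n+1]$, consider the solution started at $z_n$ of \eqref{dz} without
its last two terms. It is bounded by $(C_0-1)m_n$ for some constant $C_0$. Stop
when $|z|>C_0m_n$ or when a process ceases to be good. By \eqref{qv} and Doob's
inequality, the conditional probability that the stopped martingale moves by
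more than $\delta m_n$ in this interval is at most
\[
C\delta^{-2}\kappa^{-1}e^{-(\alpha-\eta)(s_0+n)} .
\]
If it does not, Gronwall's lemma shows that $z$ stays within $C\delta m_n$ of
that solution, up to and including the stopping time. For small $\delta$, the
stop is then not caused by $|z|>C_0m_n$.

These probabilities sum to $O(\delta^{-2}t_0^{b-\alpha+\eta})$, which tends to
$0$. So for large $t_0$, with positive probability, both processes stay good
forever and
\begin{equation}\label{rec}
z_{n+1}=e^Jz_n+\kappa q1_{\{n=0\}}+O(\delta m_n)
\qquad\text{whenever }|z_n|\le\delta .
\end{equation}

\emph{Step 4: contradiction.} We work on this event. Since $z_0=0$, \eqref{rec}
gives $|z_1|=|z_1^+|\ge\kappa$. If $\kappa\le|z_n|=|z_n^+|\le\delta$ for some
$n\ge1$, then $m_n\le2|z_n|$ and, for small $\delta$,
\[
|z_{n+1}^+|\ge(\Lambda-C\delta)|z_n|\ge(\Lambda'+C\delta)|z_n|\ge|z_{n+1}^-| .
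\]
Thus $|z_n|=|z_n^+|$ grows geometrically until it first exceeds $\delta$. At
that step $|z_n|\le C\delta$, and $|Jz_n|\ge|Jz_n^+|\ge c\delta$ because $J$ is
invertible on $\mathcal E^+$. But both processes are good, so
$\tilde y-y=O(\eta)$, and \eqref{lin} gives $|Jz_n|\le C\delta^2$. This is
impossible for small $\delta$.
\end{proof}

\subsection{Bipartite graph structure}
Call a pair $e$ \emph{frequent} if $X_e^*>0$. Let $X_v^*:=\sum_{e\ni v}X_e^*$,
and call a vertex $v$ \emph{frequent} if $X^*_v>0$ and \emph{rare} otherwise.
Let
\[
I_v(t):=\int_t^\infty\frac{d\tau}{\tau^\beta A_v(\tau)} .
\]
Since $A_w(t)\le Ct^\beta$ for all $w$ and $t\ge1$, Lemma \ref{clock}(b) gives
\begin{equation}\label{Iv}
I_v\le C\rho_e<\infty\qquad\text{for all }e\ni v .
\end{equation}

\begin{lemma}\label{structure}
The following hold a.s.
\begin{description}
\item[(a)] An edge of $\Gc_\infty$ with two frequent endpoints is frequent.
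\item[(b)] If $\beta\le1$, then $\Gc_\infty$ has no isolated vertex. If
$\beta<1$, all vertices are frequent.
\item[(c)] If $\beta>1$, all the states are frequent or all the signals are
frequent.
\item[(d)] If $\beta\ne1$, then $\Gc_\infty=\Gc_{X^*}$.
\end{description}
\end{lemma}

\begin{proof}
(a) Here $\rho_e\le Ct^{1-2\beta}$, so $V_e\ge ct$ by Lemma \ref{clock}(c).

(b) If $v$ were isolated, $A_v$ would be bounded and $I_v$ infinite. So $v$ is
not isolated, and Lemma \ref{clock}(c) and \eqref{Iv} give
$A_v\le CI_v^{-\beta/(2\beta-1)}$, that is,
\[
-I_v'\ge ct^{-\beta}I_v^{\beta/(2\beta-1)} .
\]
If $\beta<1$, the exponent $\beta/(2\beta-1)$ exceeds $1$, and integration
yields $I_v\le Ct^{1-2\beta}$. This excludes $A_v=o(t^\beta)$.

(c) Let $e$ be an edge of $\Gc_\infty$ with at least one frequent endpoint. Then
\[
-\rho_e'\le Ct^{-\beta}V_e^{-\beta}\le Ct^{-\beta}\rho_e^{\beta/(2\beta-1)} .
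\]
Now the exponent is less than $1$ and $\rho_e(\infty)=0$. Integrating from $t$
to $\infty$ gives $\rho_e\le Ct^{1-2\beta}$, so $e$ is frequent. In particular,
pairs joining a frequent vertex to a rare one have bounded counts.

Suppose that there are a rare state and a rare signal. At each time, among the
pairs with two rare endpoints, consider one with the largest count, say $e=ij$.
Then $A_i,A_j\le CV_e^\beta$, so $r_e\ge c$. By \eqref{lln} one of these pairs is
frequent, a contradiction.

(d) For $\beta<1$, use (a) and (b). For $\beta>1$, every pair has a frequent
endpoint by (c), and we have just seen that such an edge of $\Gc_\infty$ is
frequent.
\end{proof}

In the rest of this section, $u_e$ and $a_v$ denote the values at $X^*$. Let
$\ell^2(u)$ be the space of functions on the frequent pairs, with norm
$\|z\|^2=\sum_eu_ez_e^2$. If $\bar p_{v,e}=u_e/a_v$ on these pairs, then
\begin{equation}\label{proj}
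K=\Pi_1+\Pi_2\quad\text{on }\ell^2(u),
\end{equation}
where $\Pi_1$ (resp.\ $\Pi_2$) is the orthogonal projection on the functions of
the state (resp.\ of the signal). This operator is self-adjoint and acts
separately on the components of $\Gc_{X^*}$. It has a kernel if $\Gc_{X^*}$
contains a cycle: take $z_e=\pm1/u_e$ alternately along the cycle, and $z_e=0$
elsewhere.

If $\beta\ne1$, then by Proposition \ref{conv} and Lemma \ref{structure}(d) the
trajectory has a profile in which $E_+$ is the set of frequent pairs,
$\bar y_e=1$ and $\bar p_{v,e}=u_e/a_v$. Lemma \ref{block} and Proposition
\ref{nonconv} then imply that, a.s.,
\begin{equation}\label{stable}
\text{every eigenvalue of $K$ is at least $\gamma$.}
\end{equation}

\subsection{Classification of equilibria and stability}

\subsubsection{The case $\beta>1$: Proof of Theorem \ref{th:opt}}
We use the trace argument of \cite[Section 5.4]{HST}. Consider a component of
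$\Gc_\infty$ with $\ell\ge2$ edges. The trace of $K$ on it is its number of
vertices, which is at most $\ell+1$. Constants are eigenvectors with eigenvalue
$2$. So some other eigenvalue is at most $1$, which contradicts \eqref{stable}
since $\gamma>1$. Hence $\Gc_\infty$ is a matching, and it has $M_1\wedge M_2$
edges by Lemma \ref{structure}(c).

If $M_1\le M_2$, every state is matched. The counts of the matching grow
linearly and the others are bounded. So the conditional probability that round
$n$ is a failure is $O(n^{-\beta})$, and the conditional Borel--Cantelli lemma
completes the proof. \qed

\medskip
From now on, states are equiprobable.

\subsubsection{The case $\beta<1$}
Here $0<\gamma<1$, and we let $k:=1/(1-\gamma)=\beta/(1-\beta)$. Thus
$\beta>\beta_*$ if and only if $k>k_*$. By Proposition \ref{conv},
\begin{equation}\label{equil}
u_{vw}^\gamma=a_va_w\qquad\text{for every edge $vw$ of }\Gc_\infty .
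\end{equation}

\begin{proposition}\label{sub}
If $1/2<\beta<1$, then $\Gc_\infty$ is a.s.\ a forest without isolated vertices.
If $\beta_*<\beta<1$, it a.s.\ satisfies $(P)$, and $X_e^*=1/\ell$ on each star
with $\ell$ edges.
\end{proposition}

\begin{proof}
The first claim follows from Lemma \ref{structure}(b) and \eqref{stable}. On a
star with centre $w$, \eqref{equil} reads $u_e^{\gamma-1}=a_w$, whose only
solution is $X_e^*=1/\ell$. Now let $k>k_*$, and suppose that some component
$\mathcal T$ is a tree which is not a star. We work in $\ell^2(u)$ restricted to
$\mathcal T$.

\emph{Step 1: a Poincar\'e inequality.} Let $\Pi$ be either projection in
\eqref{proj}, and let $\Pi'$ be the other. We claim that every nonzero $f$ in
the range of $\Pi$ with $\sum_eu_ef_e=0$ satisfies
\begin{equation}\label{poinc}
\mathcal R(f):=\frac{\|f-\Pi'f\|^2}{\|f\|^2}\ge1-\frac1{k^2}
>1-\frac1{k_*^2}=\frac1{1+2^{k_*}}>0.3 .
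\end{equation}
Let $\lambda^2$, with $\lambda\ge0$, be the largest eigenvalue of $\Pi\Pi'$ on
this space, and let $f_0$ be an eigenvector. Since $\mathcal T$ is connected,
$\lambda<1$. If $\lambda>0$, then $z:=\lambda f_0-\Pi'f_0$ satisfies
$\Pi z=\lambda(1-\lambda)f_0\ne0$ and $Kz=(1-\lambda)z$. So
$\lambda\le1-\gamma=1/k$ by \eqref{stable}, which gives the first inequality.
The last one holds because $k_*<6/5$ and $2^{6/5}<7/3$.

Note that $f$ is a function on one side of $\mathcal T$, and that
$\|f-\Pi'f\|^2=\sum_wa_w\mathrm{Var}_w(f)$. Here $w$ ranges over the other side,
and $\mathrm{Var}_w$ refers to the law $(u_{vw}/a_w)_v$ on the neighbours of
$w$.

\emph{Step 2: two ends of the tree.} Let $v$ and $v'$ be the second and the
penultimate vertices of a longest path in $\mathcal T$. They are distinct. The
vertex $v$ is adjacent to at least one leaf, and to exactly one vertex $w$ which
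is not a leaf. Let
\[
p:=u_{vw}/a_v,\qquad \theta:=u_{vw}/a_w ,
\]
and define $w'$, $p'$, $\theta'$ in the same way from $v'$. By \eqref{equil}, an
edge joining $v$ to a leaf has weight $a_v^{-k}$, whereas
$u_{vw}=\theta^ka_v^{-k}$. Hence, with $h(\tau):=\tau/(1+\tau)$,
\begin{equation}\label{ptheta}
a_v>1,\qquad p\le h(\theta^k)\le h(\theta^{k_*})\le h(\theta),
\end{equation}
and likewise at $v'$. On any edge $ij$ we have
$u_{ij}^\gamma=a_ia_j\ge u_{ij}^2$, so $u_{ij}\le1$ and $a_ia_j\le1$. Therefore
$v$ and $v'$ are not adjacent.

\emph{Step 3: the case $w\ne w'$.} We may assume that $a_v\le a_{v'}$. Let $U$ be
the total weight of $\mathcal T$, and let $g:=p(1-\theta)$. The edges at $v$,
the edges at $v'$ and the edges at $w$ other than $vw$ form disjoint sets, so
\[
U-a_v\ge a_{v'}+(1-\theta)a_w\ge a_v(1+g/\theta).
\]
Take $f:=\one_v-a_v/U$ on the side of $v$. Then $\|f\|^2=a_v(1-a_v/U)$ and
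$\|f-\Pi'f\|^2=a_w\theta(1-\theta)=a_vg$. Since
$g\le\theta(1-\theta)/(1+\theta)$ by \eqref{ptheta},
\[
\mathcal R(f)\le g+\frac{g\theta}{g+\theta}
\le\frac{\theta(1-\theta)}{1+\theta}+\frac{\theta(1-\theta)}2
\le3-2\sqrt2+\frac18<0.3 .
\]
This contradicts \eqref{poinc}.

\emph{Step 4: the case $w=w'$.} Now $\theta+\theta'\le1$, and we may assume that
$p\le p'$. Take $f(v):=p/\theta$, $f(v'):=-p'/\theta'$ and $f:=0$ elsewhere on
their side. This function has mean zero, and
\[
\mathcal R(f)=\frac{p^2/\theta+p'^2/\theta'-(p'-p)^2}{p/\theta+p'/\theta'}
\le\theta'p+(1-\theta')p' .
\]
Indeed, after multiplication by the denominator, the right-hand side exceeds the
left-hand side by $p(p'-p)(1-\theta-\theta')/\theta\ge0$. By \eqref{ptheta}, the
bound $\theta\le1-\theta'$ and the concavity of $h$,
\[
\mathcal R(f)\le
h\Big(\theta'(1-\theta')\big((1-\theta')^{k_*-1}+\theta'^{\,k_*-1}\big)\Big)
\le h(2^{-k_*})=\frac1{1+2^{k_*}} .
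\]
The second inequality uses $\theta'(1-\theta')\le1/4$ and the concavity of
$\tau\mapsto\tau^{k_*-1}$. Again this contradicts \eqref{poinc}.
\end{proof}

\subsubsection{The case $\beta=1$}
At this exponent Lemma \ref{structure} does not exclude rare vertices, and we
need profiles with several growth exponents.

\begin{proposition}\label{linear}
If $\beta=1$, then a.s.\ $\Gc_\infty=\Gc_{X^*}$ and this graph satisfies $(P)$.
\end{proposition}

\begin{proof}
\emph{Step 1: the profile.} Let $\sigma_v$ be the sum of $X_w^*$ over the
neighbours $w$ of $v$ in $\Gc_\infty$. For an edge $e=vw$ of $\Gc_\infty$, we
have $V_e\rho_e\to1$ by Lemma \ref{clock}(c), and $I_v/\rho_e\to X_w^*$ because
$A_w/t\to X_w^*$. Hence
\[
V_eI_v\to X_w^*,\qquad A_vI_v\to\sigma_v,\qquad
-\frac{d\log I_v}{d\log t}=\frac1{A_vI_v}\to\frac1{\sigma_v}\in(0,\infty].
\]
Since $I_v\ge c/t$, we must have $\sigma_v\ge1$. It follows that
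$A_v\sim\sigma_v/I_v$ is regularly varying with index $1/\sigma_v$. In
particular $\sigma_v=1$ if $v$ is frequent.

Karamata's theorem \cite[Theorem 1.5.11]{BGT} states that if $f$ is regularly
varying with index $-\nu$ and integrable at infinity, then
$tf(t)/\int_t^\infty f\to\nu-1\ge0$. With $f=1/(A_vA_w)$, we obtain for every
edge $e=vw$ of $\Gc_\infty$
\[
y_e\sim\frac t{A_vA_w\rho_e}\to\bar y_e:=\frac1{\sigma_v}+\frac1{\sigma_w}-1
\in[0,1],\qquad
p_{v,e}\to\bar p_{v,e}:=\frac{X_w^*}{\sigma_v}.
\]
As $t/(A_vA_w\rho_e)=-d\log\rho_e/d\log t$, we also have
$\log V_e/\log t\to\bar y_e$. So the trajectory has a profile, in which $E_+$ is
the set of edges of $\Gc_\infty$ with $\bar y_e>0$.

\emph{Step 2: the blocks.} The number $\bar p_{v,vw}$ vanishes unless $w$ is
frequent. Therefore $J$ is block triangular, with the following diagonal blocks.
\begin{description}
\item[(i)] The edges with two frequent endpoints. These are the frequent pairs,
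by Lemma \ref{structure}(a). Here $\bar y_e=1$, and the block is
$\mathrm{Id}-\Pi_1-\Pi_2$.
\item[(ii)] For each rare $v$, the edges joining $v$ to frequent vertices. There
is at least one, since $\sigma_v\ge1$. Here $\bar y_e=1/\sigma_v$, and the block
is $\sigma_v^{-1}$ times the identity minus a matrix of rank one. It has the
eigenvalue $1/\sigma_v$ if it contains at least two edges. If it contains only
one, then $\sigma_v=1$ by \eqref{vertexbound}.
\item[(iii)] Each edge of $E_+$ with two rare endpoints. The block is the number
$\bar y_e>0$.
\end{description}
If $\alpha<1$, an edge with $\bar y_e=\alpha$ lies in a block of type (iii), or in
a block of type (ii) with at least two edges. This is a.s.\ excluded by Lemma
\ref{block} and Proposition \ref{nonconv}. So $\alpha=1$. Then $\sigma_v=1$ for
all $v$, and $\bar y_e=1$ for all edges of $\Gc_\infty$. By the same two results,
no block has a positive eigenvalue. Hence $\Gc_{X^*}$ has no cycle, and each rare
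vertex is a leaf of $\Gc_\infty$.

\emph{Step 3: leaves are frequent.} Let $v$ be a leaf of $\Gc_\infty$, with edge
$e=vw$. The martingale $\sum_{l<V_e(t)}1/l-\int_0^tr_e/V_e$ is bounded in $L^2$,
and
\[
\frac{r_e}{V_e}=\frac1{A_w}-\frac{A_v-V_e}{A_vA_w}.
\]
The last term is integrable by Lemma \ref{clock}(b), since $A_v-V_e$ is bounded.
Thus \eqref{vertexbound} gives $\log V_e\ge\log t-C$, and $v$ is frequent.

So no vertex is rare, and $\Gc_\infty=\Gc_{X^*}$ is a forest without isolated
vertices. In any component, take a leaf $v$ and its neighbour $w$. Then
$X_w^*=\sigma_v=1$. Every neighbour $v'$ of $w$ has $\sigma_{v'}=1=X_w^*$, so it
has no other neighbour. The component is therefore a star.
\end{proof}

\section{Convergence with positive probability}\label{sec:pos}

\subsection{Restricted process}
We return to a general nondecreasing $W$, with equiprobable states. Given a graph
$\Gc$ and an initial configuration, the \emph{restricted process} is the one in
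which the edges of $\Gc$ jump at rates $r_e$ and the other pairs never jump. The
original process can be built to agree with it until the first jump of a pair
outside $\Gc$. Given the restricted process, no such jump ever occurs with
probability $\exp(-\int\sum_{e\notin\Gc}r_e\,dt)$. This has two consequences.
\begin{description}
\item[(R1)] Suppose that, with positive probability, the restricted process
started from $V\equiv1$ has $V_e\to\infty$ for all edges of $\Gc$ and
$\int^\infty A_v^{-2}dt<\infty$ for all $v$. Then $\Gc$ is attainable.
\item[(R2)] An asymptotic property which holds a.s.\ for the restricted process,
from every initial configuration, holds a.s.\ on $\{\Gc_\infty=\Gc\}$. Indeed, on
this event only edges of $\Gc$ jump after some integer time.
\end{description}

Assume that $\sum W(n)^{-2}<\infty$ and that $\Gc$ satisfies $(P)$. In the
restricted process the stars evolve independently. Consider a star with centre
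$w$. For an edge $e=vw$ we have $A_v=W(V_e)+b_v$ with $b_v$ constant. As in Lemma
\ref{clock}, we can write
\[
V_e(t)=\hat B_e(T_w(t)),\qquad T_w(t):=\int_0^t\frac{d\tau}{A_w(\tau)},
\]
where the $\hat B_e$ are independent birth processes with mean holding time
$1/W(n)+b_v/W(n)^2$ at $n$. The variances of these holding times are summable. So
$\hat B_e$ reaches $n$ at time $\varphi(n)+\xi_e+o(1)$, where the $\xi_e$ are
independent and have densities. Consequently
\begin{equation}\label{star}
\varphi(V_e(t))=T_w(t)-\xi_e+o(1)\qquad\text{a.s.\ on }\{V_e\to\infty\}.
\end{equation}
Compare \cite[Proposition 2.1]{BSS} for a single urn.

\subsection{Proof of Theorem \ref{th:test}}
\textbf{(a)} Let $\Theta(\delta)<\infty$. Then $\sum W(n)^{-2}<\infty$, since
$n_\delta\le n$. Also $\varphi(n)\to\infty$, since otherwise $n_\delta$ would be
bounded. Start the restricted process from $V\equiv1$, and consider one star.

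The edge with the largest count has a rate bounded below, so some count tends to
infinity. By \eqref{star} $T_w\to\infty$, so all the counts of the star tend to
infinity. Their total rate then tends to $1$. Hence, for large $t$, the largest
of them is at least $n(t):=\lfloor t/(2M_1+2M_2)\rfloor$.

The variables $\xi_e$ of the star are i.i.d., so with positive probability they
differ by less than $\delta$. On this event \eqref{star} gives
$\varphi(V_e(t))\ge\varphi(n(t))-\delta$, that is $V_e(t)\ge n(t)_\delta$, for all
edges of the star and large $t$. With positive probability this occurs in every
star. Then $A_v(t)\ge W(n(t)_\delta)$ for all $v$ and large $t$, and (R1) applies
because $\Theta(\delta)<\infty$.

\smallskip\noindent
\textbf{(b)} A suboptimal graph is not complete, so by Lemma \ref{clock}(a) we
may assume that $\sum W(n)^{-2}<\infty$. Since $d(\Gc)<M_1$, some star has two
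leaves which are states. Since $d(\Gc)<M_2$, another star has two leaves which
are signals.

By \eqref{star} and (R2), a.s.\ on $\{\Gc_\infty=\Gc\}$, the difference
$\varphi(V_e)-\varphi(V_{e'})$ has a nonzero limit for any two edges of the same
star. Let $n(t):=\lceil2M_1t\rceil$, which eventually bounds all the counts. There
are then a random $\delta>0$, a leaf $i\in\Sc_1$ and a leaf $j\in\Sc_2$ whose
edges satisfy $\varphi(V_e(t))<\varphi(n(t))-\delta$ for large $t$. Hence
$A_i,A_j\le CW(n(t)_\delta)$. As $\Theta(\delta)=\infty$, we get
$\rho_{ij}(0)=\infty$. By Lemma \ref{clock}(b), $\Pb(\Gc_\infty=\Gc)=0$.

\smallskip\noindent
\textbf{Growth conditions.} If $W(n)\le Cn\log n$ for large $n$, then
\[
\varphi(n)-\varphi(m)\ge c\big(\log\log(n+2)-\log\log(m+2)\big),\qquad m\le n,
\]
so that $\log(n_\delta+2)\ge e^{-\delta/c}\log(n+2)$. If $W(n)/n^b$ is also
bounded below, then $\Theta(\delta)<\infty$ as soon as $2be^{-\delta/c}>1$.

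Conversely, let $\Theta(\delta)<\infty$. We saw that $\sum W(n)^{-2}<\infty$. The
terms of $\Theta(\delta)$ are nonincreasing, so $W(n_\delta)\ge\sqrt n$ for large
$n$. In particular $n_\delta\to\infty$, and the minimality of $n_\delta$ gives
$\varphi(n)-\varphi(n_\delta)\ge\delta-o(1)$. Therefore
\[
\frac\delta2-o(1)\le\varphi(n_{\delta/2})-\varphi(n_\delta)
\le\frac{n_{\delta/2}}{W(n_\delta)}\le\frac{n_{\delta/2}}{\sqrt n}.
\]
For large $n$ we thus have $n_{\delta/2}>\lceil n^{1/3}\rceil$, which means that
$\varphi(n)-\varphi(\lceil n^{1/3}\rceil)>\delta/2$. If $W(n)/(n\log n)$ tended to
infinity, this difference would tend to $0$. \qed

\subsection{Proof of Theorem \ref{th:power}}
The case $\beta\le1/2$ is Lemma \ref{clock}(a). For $\beta>1/2$, the convergence
of $x_n$ and the identity $\Gc_x=\Gc_\infty$ follow from Proposition \ref{conv},
Lemma \ref{structure}(d) and Proposition \ref{linear}.

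\smallskip\noindent
\textbf{(a)} By Theorem \ref{th:opt}, $\Gc_\infty$ is a.s.\ a matching with
$M_1\wedge M_2$ edges. All these matchings are equally likely, since the law of
the process is invariant under permutations of the states and of the signals.

\smallskip\noindent
\textbf{(b)} Combine Propositions \ref{sub} and \ref{linear} with Theorem
\ref{th:test}.

\smallskip\noindent
\textbf{(c)} The first claim is in Proposition \ref{sub}. Let
$1/2<\beta<\beta_*$, so that $k<k_*$, and let $\Gc$ be a forest as in the second
claim. We first find a solution $u$ of \eqref{equil} on $\Gc$ for which all the
eigenvalues of $K$ exceed $\gamma$.

On a star with $\ell$ edges, take $u_e=\ell^{-\beta}$. There $K$ is the identity
plus a projection, so its eigenvalues are at least $1>\gamma$. On a path with four
edges, take the weights $(u_0,2^{-k}u_0,2^{-k}u_0,u_0)$, where
$u_0^{\gamma-2}=1+2^{-k}$. They satisfy \eqref{equil}, because
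$(2^{-k})^{\gamma-1}=2$. Let $\lambda:=(1+2^{-k})^{-1/2}$. On vectors which are
symmetric under the reflection of the path, $K$ has eigenvalues $1$ and $2$. On
antisymmetric vectors it acts by the matrix
\[
\begin{pmatrix}1+\lambda^2&1-\lambda^2\\ \lambda^2&1-\lambda^2\end{pmatrix},
\]
whose eigenvalues are $1\pm\lambda$. The inequality $1-\lambda>\gamma$ is
equivalent to $k^2<1+2^{-k}$, that is, to $k<k_*$.

Let $X^\circ:=u^{1/\beta}$, and consider the field $F$ of \eqref{ode} as a
function of the edges of $\Gc$ only. It vanishes at $X^\circ$, and its Jacobian
matrix there is similar to $\beta(\gamma\,\mathrm{Id}-K)$, whose eigenvalues are
negative. So there are a positive definite quadratic form $Q$ and $\epsilon>0$
such that the set $\{Q(X-X^\circ)\le2\epsilon\}$ lies in the open positive
orthant, and $\nabla Q(X-X^\circ)\cdot F(X)\le0$ on it.

On this set, in logarithmic time, the restricted process has drift
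$F(X)+O(t^{-\beta})$ and makes jumps of size $1/t$ at rate $O(t)$. Hence, for a
deterministic $C$ and large $t$, the process $Q(X-X^\circ)+Ct^{-\beta}$, stopped
when $Q(X-X^\circ)$ exceeds $\epsilon$, is a nonnegative supermartingale. For
large $t_0$, with positive probability $V_e(t_0)=\lceil t_0X_e^\circ\rceil$ for
all edges of $\Gc$. From there, the probability of ever stopping is
$O(t_0^{-\beta}/\epsilon)<1$. If it never stops, all the counts of $\Gc$ grow
linearly, so that $A_v\ge ct^\beta$ for every $v$. Since $2\beta>1$, (R1) shows
that $\Gc$ is attainable. \qed

\end{document}
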